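# Computational Thresholds for Length-Normalized Single-Rollout Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward-centered policy update that weights trajectories by inverse length is generally not a gradient. We determine, up to absolute constants, how small such an update can be made efficiently for smooth policies. Let $W$ be the largest inverse length, and let $\Delta_+$ and $\Delta_-$ be its ranges among successes and failures. With one baseline shared across requests, the update itself reaches any norm $\varepsilon\ge4\Delta_+\Delta_-/W$ in $O(W^2/\varepsilon^2)$ steps. Below a constant multiple of this level, every randomized algorithm needs exponentially many queries in the parameter dimension, already for one request with four outcomes. With exact request-specific baselines, the threshold is instead $\Delta_++\Delta_-$. For explicit log-linear policies on a box, an approximate rest point can be found in polynomial time if one reward class has a single length. The problem is PPAD-complete once both classes have two.

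## 1. Introduction

An agent trained on one rollout per request can compare each reward with the mean over other requests. If it also averages over the steps of each rollout, its expected update is $F=\mathbb E[T^{-1}(R-\mathbb ER)S]$, where $T$ is the length, $R$ the reward and $S$ the score. Group relative policy optimization (GRPO) uses the same length weighting with a separate baseline for each request [2]. The resulting bias is well known [3].

Schwab [1] shows that $F$ can decrease the return and characterizes when it has a scalar potential. That analysis is local and makes no convergence claim.

We ask whether training can bring the update close to zero at all. For the unnormalized gradient this takes $O(\varepsilon^{-2})$ steps in any dimension. For length-normalized updates, it is possible down to the following thresholds, and exponentially hard below a constant multiple of them.

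| Baseline | Rewards | Threshold $\varepsilon_*$ |
|---|---|---|
| shared | binary | $\Delta_+\Delta_-/W$ |
| shared | in $[0,1]$ | $\Delta^2/W$ |
| request-specific | binary | $\Delta_++\Delta_-$ |

*Table 1. Here $\Delta$ is the range of inverse length over all trajectories. Proposition 3.2 gives the upper bounds and Proposition 5.1 the lower bounds.*

For example, if both reward classes contain the lengths $T$ and $T+1$, the threshold has order $T^{-3}$ for the shared baseline and $T^{-2}$ for request-specific baselines.

**Contribution and relation to prior work.** The contributions are the matching bounds in Table 1 and the log-linear dichotomy of Proposition 6.2. They show that the potential criterion of [1] is not the boundary of tractability. Its nonconservative three-outcome example is easy under every regular parameterization, while a fourth outcome can make the problem hard. The closest convergence result, by Pang, Luo and Jin [4], bounds the squared return gradient along GRPO up to a length-variance term. It does not address whether the update itself settles. Nota and Thomas [5] study a different non-gradient update, caused by discounting.

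Hardness is known for general fixed points [6, 7], min-max problems [8] and performative stability [9]. Those results do not apply directly to $F$, whose Jacobian has an antisymmetric part of rank at most two. Gradient fields presented without their potential are also PPAD-hard [10], but smooth gradient problems are easy at the accuracies considered here.

Our constructions use the hidden path of Hirsch, Papadimitriou and Vavasis [6] and the random-direction argument found in Carmon et al. [11]. They also use Bennett's reversible computation [12] and the encoding of computations in solution graphs of formulas [13]. The form $\nabla k-j\nabla h$ is the classical Clebsch representation of a vector field.

## 2. Background and model

### 2.1 Trajectories and update fields

We use the finite model of [1]. A request $X$ has a fixed finite distribution. Trajectories have fixed finite support and positive $C^2$ probabilities indexed by $\theta\in\mathbb R^d$. Each has a weight $w=1/T$, a reward $R\in[0,1]$ and a score $S$, the gradient of its log-probability. Thus $\nabla\mathbb E f=\mathbb E[fS]$.

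A policy is *regular* if $\|S\|\le1$ and $\|\nabla S\|\le1$ everywhere. Norms are Euclidean or operator norms. Any policy with bounded $S$ and $\nabla S$ becomes regular after rescaling $\theta$.

Put $J=\mathbb ER$, $H=\mathbb Ew$, $K=\mathbb E[wR]$ and $J_X=\mathbb E[R\mid X]$. The shared and request-specific fields are
$$F=\mathbb E[w(R-J)S]=\nabla K-J\nabla H,\qquad F_{\rm req}=\mathbb E[w(R-J_X)S].$$
The Jacobian of $F$ is $\mathbb E[w(R-J)(SS^\top+\nabla S)]-\mathbb E[wS]\nabla J^\top$. Hence $F$ is $3W$-Lipschitz for a regular policy. Conditioning on $X$ gives the same bound for $F_{\rm req}$.

For binary rewards we assume that both labels occur. Given constants $m_\pm>0$, define
$$A_+=\mathbb E[R(w-m_+)],\qquad A_-=\mathbb E[(1-R)(w-m_-)],$$
$$G(t)=\int_0^t\big((1-s)m_++sm_-\big)\,ds,\qquad U(t)=\int_0^t\frac{G'(s)}{1-s}\,ds.$$
Since $F=(1-J)\nabla\mathbb E[wR]-J\nabla\mathbb E[w(1-R)]$, we have
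$$F=\nabla G(J)+(1-J)\nabla A_+-J\nabla A_-, \tag{2.1}$$
$$F=(1-J)\nabla\big(U(J)+A_+\big)-J\nabla A_-. \tag{2.2}$$
Exchanging the labels negates both fields and exchanges $\Delta_+$ with $\Delta_-$.

### 2.2 Rest points and queries

For a closed convex set $\Theta$ and $\theta\in\Theta$, let $\operatorname{res}(V,\theta)$ be the distance from the vector $V$ to the normal cone at $\theta$. An *$\varepsilon$-rest point* of a field has residual at most $\varepsilon$. On $\mathbb R^d$, this means that the field has norm at most $\varepsilon$.

The residual is at least $\langle V,e\rangle$ for every feasible unit direction $e$. On a product set it is at least the residual of each block.

A *query* at $\theta$ returns all trajectory probabilities and all their derivatives there. One query can therefore simulate any number of rollouts from that policy.

## 3. Approximate scalar objectives

In this section $F$ denotes the field in the chosen row of Table 1.

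**Proposition 3.1 (Approximate integrating factor).** For a regular policy there is a $C^1$ function $\Psi:\mathbb R^d\to[0,W]$ such that, everywhere,
$$\nabla\Psi=\mu\,(F+e),\qquad \mu\ge\tfrac18,\qquad\|e\|\le\varepsilon_*.$$

*Proof.* *First row.* We may assume that a success has weight $W$. Otherwise, exchange the labels and replace the resulting $\Psi$ by $W-\Psi$. Take $m_+=W$ and let $m_-$ be the smallest failure weight.

Then $U'\ge W$, $-\Delta_+\le A_+\le0$, and $U(J)+A_+\ge\mathbb E[wR]>0$. Consequently $I=U^{-1}(U(J)+A_+)$ is well defined, with
$$0<I\le J,\qquad J-I\le\Delta_+/W.$$
Set
$$E=\frac{(W-m_-)I+A_-}{W}\in[0,2],\qquad \Psi=WI\exp(-E).$$
Using $W-(W-m_-)I=(1-I)U'(I)$ and then (2.2),
$$\begin{aligned}\nabla\Psi&=\exp(-E)\big[(1-I)\nabla(U(J)+A_+)-I\nabla A_-\big]\\
&=\exp(-E)\,\frac{1-I}{1-J}\Big[F+\frac{J-I}{1-I}\nabla A_-\Big].\end{aligned}$$
The prefactor is at least $\exp(-2)>1/8$. Also $\|\nabla A_-\|\le(1-J)\Delta_-$, so the error has norm at most $\Delta_+\Delta_-/W$.

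*Second row.* Let $C=K-JH$, so that $F=H\nabla J+\nabla C$, as in [1]. The function $\Psi=WJ+C=K+J(W-H)$ lies in $[0,W]$, and
$$\nabla\Psi=\frac WH\Big[F-\Big(1-\frac HW\Big)\nabla C\Big].$$
Here $1-H/W\le\Delta/W$, and $\nabla C=\mathbb E[(w-H)(R-J)S]$ has norm at most $\Delta$.

*Third row.* Let $m_\pm$ be the smallest weights in the two classes. Apply (2.1) conditionally on $X$, with $\Psi=\mathbb E\,G(J_X)$ and $\mu=1$. ∎

The error in the first row vanishes if either class has constant length. When all failures have weight $w_-$, as in the three-outcome example of [1], there is also the simple identity
$$F=(1-J)\nabla\big(H-w_-\log(1-J)\big).$$

**Proposition 3.2 (Reaching the threshold).** Let the policy be regular, let $\theta_0\in\Theta$, and let $\varepsilon>0$ satisfy $\varepsilon\ge4\varepsilon_*$. Consider the projected iteration
$$\theta_{n+1}=\Pi_\Theta(\theta_n+\eta\widetilde F_n),\qquad \eta=\frac1{12W},\qquad\|\widetilde F_n-F(\theta_n)\|\le\frac\varepsilon{10}.$$
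Some $\theta_n$ with $n\le1+768W^2/\varepsilon^2$ is an $\varepsilon$-rest point.

*Proof.* Put $s=(\theta_{n+1}-\theta_n)/\eta$. The vector $\widetilde F_n-s$ is normal to $\Theta$ at $\theta_{n+1}$. Therefore $\langle\widetilde F_n,s\rangle\ge\|s\|^2$. Along the step, $F$ changes by at most $\|s\|/4$. The residual at $\theta_{n+1}$ is thus at most $\frac54\|s\|+\varepsilon/10$, which suffices if $\|s\|\le0.72\varepsilon$.

Otherwise, along the whole step,
$$\langle F+e,s\rangle\ge\|s\|\big(\tfrac34\|s\|-\tfrac\varepsilon{10}-\tfrac\varepsilon4\big)\ge\varepsilon^2/8.$$
Then $\Psi$ increases by at least $\eta\varepsilon^2/64$. This can happen at most $768W^2/\varepsilon^2$ times in succession. ∎

**Remark 3.3 (Single rollouts).** The batch-centered estimator $B^{-1}\sum_iw_i(R_i-\overline R)S_i$ has expected distance at most $2W/\sqrt B$ from the shared field. Changing one trajectory moves it by at most $3W/B$. By McDiarmid's inequality, fresh batches of size $O(W^2\varepsilon^{-2}\log(2N/\delta))$ meet the error condition for $N$ steps with probability $1-\delta$.

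## 4. Fields with hidden rest points

### 4.1 Realization by a policy

**Proposition 4.1 (Realization at the threshold scale).** Let $k,j,h$ be smooth functions on $\mathbb R^d$ whose values, gradients and Hessians are bounded by one. Put $V=\nabla k-j\nabla h$. Fix the extreme weights of both reward classes.

1. If $\Delta_+\Delta_->0$, some policy with one request and four outcomes has $F=\lambda(\Delta_+\Delta_-/W)V$.
2. If $\Delta_++\Delta_->0$, some policy with two requests and four outcomes each has $F_{\rm req}=\lambda(\Delta_++\Delta_-)V$.

The scalar $\lambda(\theta)$ is bounded below by a positive absolute constant. The norms of $S$ and $\nabla S$ are bounded by an absolute constant.

*Proof.* Exchanging the labels and using $(-k,-j,h)$ if necessary, assume $\Delta_+\ge\Delta_-$. Let $m_\pm$ be the midpoints of the two weight ranges. We obtain prescribed values of $J,A_+,A_-$ as follows, reading $0/0$ as $0$:

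- successes of weights $m_+\pm\Delta_+/2$ have probabilities $J/2\pm A_+/\Delta_+$;
- failures of weights $m_-\pm\Delta_-/2$ have probabilities $(1-J)/2\pm A_-/\Delta_-$.

For part 1, put $\alpha=\Delta_+/(64W)$ and $\beta=\Delta_-/64$. Prescribe
$$\frac J{1-J}=1+\alpha j,\qquad A_-=\beta h,\qquad A_+=\alpha\beta k+\beta h-U(J)+U(\tfrac12).$$
Equation (2.2) gives $F=(1-J)\alpha\beta V$. We have $|J-\frac12|\le\alpha/3$, and on this interval $U'\le3W$ and $U''=O(W)$. Hence $|A_+|\le3\Delta_+/64$, and the first two derivatives of $A_+$ are $O(\Delta_+)$.

For part 2, use equiprobable requests, with $\alpha=1/64$ and $\beta=\Delta_+/64$. The first has $J_1=\frac12+\alpha j$, $A_+=\beta h$ and $A_-=0$. The second has $A_\pm=0$ and
$$G(J_2)=2G(\tfrac12)-G(J_1)+\alpha\beta k-\tfrac12\beta h.$$
The right side is within $W/32$ of $G(\frac12)$. On $[\frac14,\frac34]$ we have $W/8\le G'\le W$ and $|G''|\le W$. Thus $J_2$ lies in this interval and has bounded first and second derivatives. Equation (2.1) gives $2F_{\rm req}=\alpha\beta V$.

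In both parts, the probabilities are at least $1/8$ and their first two derivatives are bounded by absolute constants. This bounds $S$ and $\nabla S$. ∎

### 4.2 Tracks

A bounded potential cannot keep a fixed slope along a very long path. The field $u\nabla v-v\nabla u$ can, if $(u,v)$ winds around the origin. We combine such a drive with attraction to the path.

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, with $0\in\mathcal X$. Take smooth functions $\rho,g,u,v$ on $\mathbb R^n$, a set $\mathcal E\subset\mathcal X$ of *ends*, and $L\ge100$. Define
$$\omega=\nabla g+u\nabla v-v\nabla u,\qquad
\mathcal N=\{x\in\mathcal X:\langle\nabla\rho+s\omega,x\rangle\ge0\text{ for all }s\in[0,1/L]\}.$$
These data form an *$L$-track* if the following hold.

- **(T1)** $\rho(0)=0$. On $\mathcal X$, $\rho\ge0$ and $\|x\|,\|\nabla\rho\|,|g+uv|\le L$.
- **(T2)** $\mathcal N$ contains every $x\in\mathcal X$ with $\|x\|\le1/L$.
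- **(T3)** Suppose $x\in\mathcal X\setminus\mathcal E$, $\rho(x)\le1/L$ and $|s|\le1/L$. If $s>0$ or $x\notin\mathcal N$, then
$$\operatorname{res}(-\nabla\rho+s\omega,x)\ge(\rho+|s|)/L.$$

These conditions allow rest points far from the path $\{\rho=0\}$. Two additional coordinates remove them. The first, $y$, selects between returning to the origin, following the path backward, and following it forward. The second, $z$, pushes $y$ upward near the origin.

**Proposition 4.2 (Rest points lie at the ends).** Given an $L$-track, put $\phi=(1-z)(2y^2-y)+z(1+y)/8$ and
$$k=-y\rho-\tfrac12(z+L^{-8})\|x\|^2+L^{-3}\phi+L^{-5}y(y-\tfrac34)(g+uv),$$
$$j=2L^{-5}y(y-\tfrac34)v,\qquad h=u.$$
Every $L^{-13}$-rest point $(x,y,z)$ of $V=\nabla k-j\nabla h$ on $\mathcal X\times[0,1]^2$ has $x\in\mathcal E$.

*Proof.* With $s=L^{-5}(y-\frac34)$, the blocks of $V$ are
$$\begin{aligned}
V_x&=y(-\nabla\rho+s\omega)-(z+L^{-8})x,\\
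V_y&=-\rho+L^{-3}\phi_y+\xi,&\phi_y&=(1-z)(4y-1)+z/8,\\
V_z&=-\tfrac12\|x\|^2+L^{-3}\phi_z,&\phi_z&=(1+y)/8+y-2y^2,
\end{aligned}$$
where $|\xi|\le2L^{-4}$. Consider an $L^{-13}$-rest point with $x\notin\mathcal E$.

*Case 1: either $y=0$, or $y\le\frac34$ and $x\in\mathcal N$.* Then $\langle V_x,-x\rangle\ge L^{-8}\|x\|^2$. The direction $-x$ is feasible, so $\|x\|\le L^{-5}$ and $\rho\le L^{-4}$.

If $y\ge\frac12$ or $z=1$, then $\phi_y\ge\frac18$, so $V_y>L^{-13}$ although $y<1$. Otherwise $\phi_z\ge\frac18$, so $V_z>L^{-13}$ although $z<1$. Both are contradictions.

*Case 2: $y>0$, and either $y>\frac34$ or $x\notin\mathcal N$.* If $y>\frac34$, then $\phi_z\le-\frac18$. If $x\notin\mathcal N$, then $\|x\|>1/L$, while $\phi_z\le1$. Either way $V_z<-L^{-13}$, which forces $z=0$.

Since $y>0$, we have $V_y\ge-L^{-13}$. Therefore
$$0\le\rho\le L^{-3}(4y-1)+3L^{-4},$$
so $y\ge\frac15$ and $\rho\le1/L$. Applying (T3) to the block $V_x$ gives
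$$\rho+|s|\le5L(L^{-13}+L^{-7})\le10L^{-6}.$$
Hence $|y-\frac34|\le\frac1{10}$. Then $y<1$ and $V_y\ge1.6L^{-3}-10L^{-6}-2L^{-4}>L^{-13}$, a contradiction. ∎

## 5. A matching query lower bound

**Proposition 5.1 (Exponential cost below the threshold).** There are absolute constants $c>0$ and $d_0$ with the following property. Fix a row of Table 1, extreme weights with $\varepsilon_*>0$, and $d\ge d_0$. There is a distribution over smooth regular policies on $\mathbb R^d$ such that:

1. the field always has a zero of norm at most $1/c$;
2. any randomized algorithm making at most $e^{cd}$ queries outputs a $c\varepsilon_*$-rest point with probability at most $e^{-cd}$.

The policies have four outcomes per request. There is one request for the shared baseline and there are two for request-specific baselines.

*Proof.* The second row follows from the first with $\Delta_+=\Delta_-=\Delta$. Put $n=d-2$. All constants below are independent of $d$ and of the path length $N$.

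*Step 1: a long curve.* Fix a smooth even function $b:\mathbb R\to[0,1]$ that vanishes outside $(-2,2)$, with $b'<0$ on $(0,2)$ and $b(\frac12)\ge\frac12$. Fix a smooth nondecreasing function $a$ with $a(t)=t$ for $t\le4$ and $a(t)=5$ for $t\ge6$. Let $\zeta_3,\dots,\zeta_{N+2}\in\mathbb R^n$ be unit vectors orthogonal to $e_1$, with
$$|\langle\zeta_i,\zeta_l\rangle|\le1/20\qquad(i\ne l). \tag{5.1}$$
For $t\le N+1$, define
$$\gamma(t)=a(t)e_1+\sum_ib(t-i)\zeta_i.$$
At most four summands are nonzero at any time, so the first three derivatives of $\gamma$ are bounded. For some constant $c_1>0$,
$$\|\gamma(t')-\gamma(t)\|\ge c_1\min\{t'-t,\tfrac12\}\qquad(t<t'). \tag{5.2}$$
For $t\le\frac72$, the first coordinate proves this. Otherwise choose $i\ge3$ with $t-i\in[\frac14,\frac54)$. The coefficient of $\zeta_i$ changes by at least $\min_{[1/4,7/4]}|b'|\cdot\min\{t'-t,\frac12\}$. At most eight vectors $\zeta_l$ are involved, and their Gram matrix has eigenvalues at least $\frac12$ by (5.1). This proves (5.2).

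Let $\mathcal T$ be the open $r$-neighborhood of $\gamma((-\infty,N])$, for a small constant $r\le\frac1{10}$. For $x\in\mathcal T$, (5.2) confines the parameters with $\|x-\gamma(t)\|<r$ to an interval of length $O(r)$. On that interval, the second derivative of $\frac12\|x-\gamma(t)\|^2$ is at least $c_1^2/2$. The nearest parameter $t(x)$ is therefore unique.

By the implicit function theorem, $t(x)$ and $D(x)=\|x-\gamma(t(x))\|^2$ are smooth, with
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle},\qquad\nabla D=2(x-\gamma).$$
These gradients are orthogonal and bounded, they have bounded derivatives, and $\|\nabla t\|$ is bounded below.

*Step 2: a track.* Let $\chi\in[0,1]$ be a product of fixed smooth cutoffs in $D$ and $t-N$. It equals one when $D\le r^2/4$ and $t\le N-2$. It vanishes when $D\ge r^2/2$ or $t\ge N-1$, and is extended by zero outside $\mathcal T$. Put
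$$\rho=1-\chi+\chi D,\qquad g=0,\qquad u=\chi\cos t,\qquad v=\chi\sin t.$$
Let $\mathcal X$ be the ball of radius $10$ about $10e_1$, and let $\mathcal E=\{x\in\mathcal X\cap\mathcal T:t(x)\ge N-3\}$. Condition (T1) holds for a large constant $L$.

Suppose $x\in\mathcal X\setminus\mathcal E$ and $\rho(x)\le1/L$. Then $x\in\mathcal T$ and $D\le\rho$, so $\chi=1$ near $x$. Consequently
$$\|-\nabla\rho+s\omega\|^2=4\rho+s^2\|\nabla t\|^2. \tag{5.3}$$
If $t(x)\ge1$, then $\|x-10e_1\|\le\sqrt{81+16}+r<10$. The point is interior, and (5.3) gives (T3).

If $t(x)<1$, write $x=(x_1,x')$. Locally $\rho=\|x'\|^2$ and $\omega=e_1$, so $x\in\mathcal N$ because $x_1\ge0$. This includes all points of $\mathcal X$ near the origin and proves (T2). For $s>0$, the vector $(s,-2x')$ has positive inner product with $10e_1-x$. It is thus a feasible direction, and (5.3) again gives (T3).

*Step 3: removing the constraints.* Take $k,j,h$ from Proposition 4.2, and let $\Pi$ project onto $\Theta_0=\mathcal X\times[0,1]^2$. Fix a smooth convex function $\sigma$ that vanishes exactly on $(-\infty,0]$ and has slope one on $[1,\infty)$. For $\theta=(x,y,z)$, put
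$$\psi=\sigma(\|x-10e_1\|-10)+\sigma(-y)+\sigma(y-1)+\sigma(-z)+\sigma(z-1).$$
This function is convex, with bounded gradient and Hessian. Its gradient is normal to $\Theta_0$ at $\Pi\theta$, and has norm at least $\sigma'(\|\theta-\Pi\theta\|/2)$.

Multiply $k,j,h$ by a smooth cutoff equal to one for $\psi\le\frac12$ and zero for $\psi\ge1$. The field $V$ is unchanged on $\Theta_0$. It is now bounded by a constant $C$ and is $C$-Lipschitz on $\mathbb R^d$.

Let $V^*=V-M\nabla\psi$. If $\|V^*(\theta)\|\le L^{-13}/2$, then $\|\nabla\psi(\theta)\|\le(C+1)/M$. For a large constant $M$, this gives $C\|\theta-\Pi\theta\|\le L^{-13}/2$. Hence $\Pi\theta$ is an $L^{-13}$-rest point of $V$, and its $x$-block lies in $\mathcal E$.

Where $\psi>1$, convexity gives $\langle V^*,\theta\rangle\le-M\psi<0$. Brouwer's theorem therefore supplies a zero of $V^*$ in a ball of constant radius.

Although $\psi$ is unbounded, $V^*$ has a bounded representation. Let $\chi_1$ be a smooth step from zero on $(-\infty,2]$ to one on $[3,\infty)$. Define functions of $\psi$ by
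$$h_1=\chi_1(\psi)\sin\psi,\qquad j_1=2M\chi_1(\psi)\cos\psi,\qquad k_1=\int_0^\psi(j_1h_1'-M).$$
For $\psi\ge3$ the integrand is $M\cos2\psi$, so $k_1$ is bounded. Also $\nabla k_1-j_1\nabla h_1=-M\nabla\psi$. The supports of $(j,h)$ and $(j_1,h_1)$ are disjoint, so $(k+k_1,j+j_1,h+h_1)$ represents $V^*$.

Divide these three functions by $C_1^2,C_1,C_1$ for a large constant $C_1$, and apply Proposition 4.1. A constant rescaling of $\theta$ makes the policy regular. For small $c$, every $c\varepsilon_*$-rest point now yields a point of $\mathcal E$, by undoing the rescaling and projecting.

*Step 4: hiding the end.* Let $Q=\lfloor e^{cd}\rfloor$ and $N=3Q+7$. Draw the $\zeta_i$ independently and uniformly from the unit sphere of $e_1^\perp$. For fixed $\|x\|\le7$, spherical concentration gives
$$\Pr\{|\langle x,\zeta_i\rangle|\ge1/20\}\le2e^{-c_2d}.$$
If $x$ is within $r$ of $\gamma(t)$ for some $t\ge3$, then $\|x\|\le7$. Moreover, for the integer $i$ nearest to $t$,
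$$\langle x,\zeta_i\rangle\ge\tfrac12-\tfrac3{20}-\tfrac1{10}=\tfrac14.$$

Let $x^{(l)}$ be the $x$-block of query $l$, with the rescaling undone. Let $x^{(Q+1)}$ be that of the projected output. Simulate the algorithm by answering query $l$ from the part $t<3l$ of the curve alone, and arbitrarily if that answer is undefined. This uses only vectors with $i\le3l+1$. In the simulation, $x^{(l)}$ is therefore independent of all $\zeta_i$ with $i\ge3l$.

By a union bound, except with probability $O(N^2)e^{-c_2d}$, condition (5.1) holds and no $x^{(l)}$ is within $r$ of $\gamma([3l,N+1])$. On this event all simulated answers are correct and $x^{(Q+1)}\notin\mathcal E$. Condition the distribution on (5.1), and take $c$ small and $d_0$ large. ∎

**Remark 5.2 (GRPO).** For one request with binary rewards, put $Y=\mathbb E[wS\mid R=1]-\mathbb E[wS\mid R=0]$. Then $F=J(1-J)Y$. Conditional on the labels of a group, the standardized on-policy GRPO update without a KL term has mean $\sqrt{\overline R(1-\overline R)}\,Y$. For groups of at least two, its expectation is a multiple of $F$ with factor at least $\frac12$. The one-request lower bounds in this section and the next therefore apply to it.

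## 6. Log-linear policies

We next consider policies given explicitly. In End-of-Line, the defining complete problem of PPAD [7], the input consists of Boolean circuits $\mathsf S,\mathsf P$ mapping bit strings to strings of the same length, with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a string $p$ with $\mathsf P(\mathsf S(p))\ne p$, or a string $q\ne0$ with $\mathsf S(\mathsf P(q))\ne q$.

### 6.1 A polynomial track

**Proposition 6.1 (Tracks of bounded degree).** From an End-of-Line instance, one can construct in polynomial time an $L$-track on a cube $[0,1]^n$ such that every point of $\mathcal E$ yields a solution. The functions $\rho,g,u,v$ are polynomials of degrees at most $5,3,1,1$. Their coefficients and $L$ are polynomially bounded integers.

*Proof.* *The program.* Assume that gates have at most two inputs and that circuit outputs are gates. The data consist of one bit per gate and two registers $p,q$. Each register stores every bit of its string twice. A step either writes one bit, changing zero to its intended value, or erases one. The cyclic program has two halves.

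1. Write the gates of $\mathsf S$ on $p$ in topological order. Copy the output to $q$. Write the gates of $\mathsf P$ on $q$ in topological order.
2. Erase the gates of $\mathsf S$ in reverse order, then $p$, then the gates of $\mathsf P$ in reverse order. Copy $q$ to $p$. Erase $q$.

The first half starts with an arbitrary *label* in $p$ and zeros elsewhere. The second starts with an arbitrary label in $q$, with $p=\mathsf P(q)$ and both circuits evaluated. Let $Z_t^-$ and $Z_t^+$ be the sets of data strings before and after step $t$, over all labels.

During each step, the label occupies a register that the step does not touch. Hence strings with different labels differ in at least two places. Every other bit is zero or is determined, acyclically, by at most two bits, neither of which is being changed. Thus $Z_t^-$, $Z_t^+$ and their union are each defined by constraints on at most three bits.

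Cyclically, $Z_t^+=Z_{t+1}^-$, except at the junction from the first half to the second. There, the string with label $p$ has a continuation exactly when $\mathsf P(\mathsf S(p))=p$. The string with label $q$ has a predecessor exactly when $\mathsf S(\mathsf P(q))=q$.

*The graph.* If the program has $m$ steps, add clock bits $b_1,\dots,b_m$ and forbid the subsequences $010$ and $101$. The $2m$ remaining strings form an induced cycle of the cube, along which the bits flip in the order $1,\dots,m$, twice. On this cycle, each state has an indicator that is a product of two literals.

Assign the states alternately to steps and to gaps between steps. At step $t$, require the data to lie in $Z_t^-\cup Z_t^+$. At the following gap, require $Z_t^+\cap Z_{t+1}^-$. These requirements form a CNF formula of width at most five.

Join two satisfying assignments when they differ in one bit. Every edge is a program step or a clock tick, and we orient it forward. Each vertex has at most one incoming and one outgoing edge. An edge is missing only at the junction, where the label gives a solution. The sole exception is the vertex that begins the second half with label zero, which has only an outgoing edge.

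*The polynomials.* Let $I_t$ be the clock indicator of step $t$, and let $d_t$ be the bit it acts on. Put
$$(u,v)=\sum_{i=1}^m(2b_i-1)(1,i),\qquad g=\sum_t\pm I_td_t,$$
with a plus sign for writing and a minus sign for erasing. Along a data edge, $u$ and $v$ are constant and $g$ has slope one. Along a tick of $b_i$, the component of $u\nabla v-v\nabla u$ is $2\sum_l|i-l|\ge2$, while $g$ has slope at least $-1$. Thus $\omega$ has component at least one along every oriented edge.

Reflect coordinates so that the exceptional vertex is the origin. Define
$$\rho=\sum_{i<l}x_i(1-x_i)x_l(1-x_l)+\sum_{\text{clauses}}\ \prod_{\text{literals }\ell}(1-\ell(x)).$$
Every term is nonnegative and vanishes on the edges of the graph. Let $\bar x$ be the cube vertex nearest to $x$, with a fixed rule for ties. Let $\mathcal E$ consist of the points for which $\bar x$ is a nonzero graph vertex missing an incoming or outgoing edge.

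*The track conditions.* Choose an inverse polynomial $\delta\le1/(4n)$ such that $\omega$ changes by at most $\frac12$ over sup-distance $\delta$. Choose a polynomial $L$ that satisfies (T1) and exceeds $100(1+\max\|\omega\|)/\delta$.

Put $a_l=|x_l-\bar x_l|\le\frac12$. Each term of $\rho$ is a product of distinct factors $a_l$ and $1-a_l$. Let $\rho_l$ be the sum of the terms containing the factor $a_l$. Then
$$a_l\,\partial\rho/\partial a_l\ge\rho_l-2a_l\rho. \tag{6.1}$$
Suppose $\bar x$ is a graph vertex. If flipping bit $l$ violates a clause, then $\rho_l\ge a_l/16$. If $a_i\ge\delta$, then $\rho_l\ge\delta a_l/4$ for every $l\ne i$.

First let $\|x\|_\infty\le\delta$, and let $o$ be the outgoing coordinate at the origin. Every term vanishes at the origin, so $\rho\le\sum_l\rho_l$. Summing (6.1) gives
$$\langle\nabla\rho,x\rangle\ge\tfrac12\sum_l\rho_l\ge\tfrac1{32}\sum_{l\ne o}x_l.$$
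Since $\omega_o\ge\frac12$, also $\langle\omega,x\rangle\ge-\|\omega\|\sum_{l\ne o}x_l$. Hence $x\in\mathcal N$, which proves (T2).

Now take $x$ and $s$ as in (T3). The vertex $\bar x$ satisfies the formula, since otherwise $\rho\ge1/32$. If some $a_l>0$ has $\rho_l\ge\delta a_l/4$, decreasing $a_l$ gives residual at least $\delta/8$ by (6.1), which suffices. Assume there is no such $l$. Only coordinates of edges at $\bar x$ can then have $a_l>0$.

If some $a_i\ge\delta$, all other $a_l$ vanish. Then $x$ is interior to an edge, $\rho=0$, and the residual is at least $|s|$.

Otherwise all $a_l<\delta$. Suppose $s\ge0$. Since $x\notin\mathcal E$, the vertex $\bar x$ has an outgoing edge. If $x$ lies on it, then $\rho=0$ and the residual is at least $s$. If not, the incoming coordinate $i$ has $a_i>0$. Every term vanishes on the outgoing edge, so $\rho_i=\rho$. Decreasing $a_i$ gives residual at least
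$$\rho(1/a_i-2)+s/2\ge\rho+s/2.$$
For $s<0$, exchange the roles of the two edges. The incoming edge exists, because $\bar x=0$ would imply $x\in\mathcal N$. This proves (T3). ∎

### 6.2 A dichotomy

Fix a finite nonempty set of permitted lengths for each of the two reward classes. An instance lists the outcomes of one request. Outcome $i$ has a label, a permitted length, a positive rational number $p_i$, and a rational feature vector $\varphi_i$ of norm at most $\frac12$. The policy
$$p_\theta(i)\propto p_i\exp\langle\varphi_i,\theta\rangle$$
is regular. Given $1/\varepsilon$ in unary, the task is to find an $\varepsilon$-rest point of $F$ on $[0,1]^d$.

**Proposition 6.2 (Log-linear dichotomy).** The task is solvable in polynomial time if either class has one permitted length. Otherwise it is PPAD-complete.

*Proof.* In the first case $\varepsilon_*=0$. Run the iteration of Proposition 3.2 with rational approximations to $F$, stopping when $\|s\|\le0.72\varepsilon$.

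For membership, we use that finding an almost-fixed point of a polynomially computable, polynomially continuous self-map of a cube is in PPAD [14, Proposition 2.2]. Find $\theta$ with $\|\Pi(\theta+F(\theta))-\theta\|\le\varepsilon/10$, and a rational $\widetilde F$ within $\varepsilon/10$ of $F(\theta)$. Since $W\le1$, the residual at $\Pi(\theta+\widetilde F)$ is at most $(1+3W)\varepsilon/5+\varepsilon/10\le\varepsilon$.

For hardness, Propositions 6.1 and 4.2 give polynomials $k,j,h$ on $[0,1]^d$, of degree at most six and with polynomially bounded rational coefficients. Every $L^{-13}$-rest point of $V=\nabla k-j\nabla h$ yields an End-of-Line solution.

Let $\nu$ range over the $N=O(d^6)$ multi-indices of degree at most six. For $f\in\{k,j,h\}$ and rational $0<\tau\le1/12$, expand
$$f\Big(\frac{e^{\tau\theta_1}-1}\tau,\dots,\frac{e^{\tau\theta_d}-1}\tau\Big)=\frac1N\sum_\nu f_\nu e^{\tau\langle\nu,\theta\rangle}.$$
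Let $\tilde f$ be this function divided by $Z=N^{-1}\sum_\nu e^{\tau\langle\nu,\theta\rangle}$. Thus $\tilde f$ is the mean of $f_\nu$ when $\nu$ has probability proportional to $e^{\tau\langle\nu,\theta\rangle}$.

On the cube, each substituted coordinate differs from $\theta_i$ by $O(\tau)$ in $C^1$, and $Z$ differs from one by $O(\tau)$ in $C^1$. An inverse polynomial $\tau$ therefore puts $\nabla\tilde k-\tilde j\nabla\tilde h$ within $L^{-13}/2$ of $V$. The coefficients $f_\nu$ remain polynomially bounded.

Choose two lengths in each class. The vectors $(R,w,wR)$ of these four types are affinely independent, so $(J,H,K)$ are affine coordinates for distributions on the types. Let $(\frac12,H_0,K_0)$ describe the uniform distribution. For a small inverse polynomial $\beta$, the coordinates
$$\big(\tfrac12+\beta j_\nu,\quad H_0+\beta h_\nu,\quad K_0+\tfrac12\beta h_\nu+\beta^2k_\nu\big)$$
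define a positive rational distribution $\pi_\nu$ for every $\nu$.

Create one outcome for each pair of a multi-index and a type. Give it feature vector $\tau\nu$ and base weight $\pi_\nu(\text{type})$. This policy has
$$J=\tfrac12+\beta\tilde j,\qquad H=H_0+\beta\tilde h,\qquad K=K_0+\tfrac12\beta\tilde h+\beta^2\tilde k.$$
Hence $F=\beta^2(\nabla\tilde k-\tilde j\nabla\tilde h)$. Taking $\varepsilon=\beta^2L^{-13}/2$ completes the reduction. ∎

## 7. Discussion

The lower bounds concern the location of rest points. They therefore cover momentum, adaptive steps and higher-order methods whenever these aim to make the same field small. Changing the field can avoid them. Removing length normalization gives a gradient, and the weighted baseline $K/H$ gives the rescaled gradient $H\nabla(K/H)$ identified in [1].

Request-specific baselines predict the reward better, but their threshold is of first order in the length spread. Opposite changes in two requests can cancel in the scalar objective while their length terms remain. A shared baseline leaves only the product of the two spreads.

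The hard instances are worst-case constructions, and the constant in Proposition 5.1 is very small. The upper bounds are informative when $\varepsilon_*$ is small relative to $W$, and they guarantee some iterate rather than the last. Log-linear hardness uses a box constraint and inverse-polynomial accuracy. A rest point need not have high return.

## 8. Conclusion

With binary rewards and a shared baseline, length variation within one reward class causes no computational obstruction. Variation within both creates a barrier at order $\Delta_+\Delta_-/W$. The plain single-rollout update reaches this level, and no algorithm improves on it by more than a constant factor without exponentially many queries in the worst case.
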